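# Impure measures and the joint distribution of latent variables: identifiability is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Silva (2006) showed that two kinds of impure measures, those with dependent errors and those with several latent parents, can be kept in a linear measurement model without losing the covariance of the latent variables. We ask when such measures determine the whole joint distribution of the latents. For the first kind alone we give an exact graphical condition, which is NP-complete to check. For the second kind alone, identifying the covariance is enough. When both kinds are present, no algorithm can answer the question. This holds for generic loadings, even on graphs where second moments identify every loading and every pair of latents has a pure submodel.

## 1 CONTRIBUTION

A linear measurement model relates observed measures $X_1,\dots,X_N$ to latent variables $T=(T_1,\dots,T_k)$ through

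$$X_i=\lambda_{i1}T_1+\cdots+\lambda_{ik}T_k+\epsilon_i. \tag{1}$$

Its *measurement graph* has an edge $T_t\to X_i$ wherever the loading $\lambda_{it}$ may be non-zero. It has a bi-directed edge $X_i\leftrightarrow X_j$ wherever two errors may share an unspecified hidden cause. A submodel is *pure* if each of its measures has one parent and no bi-directed edge joins two of them.

Silva et al. (2006) showed how to discover pure submodels. Silva (2006, 2010) added two kinds of impurity: a bi-directed edge between measures (Case 1), and a measure with more than one latent parent (Case 2). He required that the selected measures determine the covariance of the latents, since this is what one needs to learn a linear Gaussian structure among them. His results concern two latents at a time, and he proposed to combine them into larger models.

If the latents are non-Gaussian or non-linearly related, learning their structure calls for their joint distribution (see, e.g., Silva and Gramacy, 2010). In a pure model with three measures per latent, this distribution is identified along with the covariance. Figure 1 shows that impurities can separate the two.

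```
     T1          T2          T3
    /  \        /  \        /  \
  X1    X2    X3    X4    X5    X6
```

*Figure 1: Bi-directed edges (not drawn) join all pairs of measures except the six consecutive pairs $X_1X_2, X_2X_3,\dots,X_6X_1$. With known non-zero loadings, these pairs give the six entries of $\mathrm{Cov}(T)$. By Theorem 2, the distribution of $X$ does not determine $E[T_1T_2T_3]$.*

We therefore ask: *which impure measurement graphs determine the joint distribution of their latents?* The answer depends on which of Silva's cases occur.

1. With Case 1 alone there is an exact graphical condition, and checking it is NP-complete.
2. With Case 2 alone, the distribution is identified whenever the covariance is.
3. With both cases, the question is undecidable.

The third statement is our main contribution. The second is essentially known and is included for comparison.

The closest earlier work descends from Kotlarski (1967). Székely and Rao (2000) and Bonhomme and Robin (2010) identify the distributions of independent factors from known linear combinations. Ben-Moshe (2018) allows dependence within independent groups of factors and obtains necessary and sufficient rank conditions. We replace independent groups of errors by an arbitrary bi-directed graph, and show that no computable condition can then be both necessary and sufficient.

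Nearby questions about coefficients are decidable. Tramontano et al. (2024) use the same error model as ours, and decide generic identifiability of effects between observed variables in polynomial time. Dörfler et al. (2024) decide generic identifiability of such effects from covariances in polynomial space. Undecidability is known for the implication problem of conditional independence (Li, 2023), but we know of no such result for identification in a measurement model.

## 2 MAIN RESULTS

We take the measurement graph as given, and write $H$ for its bi-directed part. Adjacency and connectedness of measures always refer to $H$. A *split* is a pair $(A,B)$ of disjoint non-empty sets of measures with no edge between them. A *model* satisfies (1) and two assumptions:

- $T$ and $\epsilon$ are independent and centred, and their moment generating functions are finite near the origin. The distribution of $T$ is otherwise arbitrary.
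- $\epsilon_A$ is independent of $\epsilon_B$ for every split $(A,B)$.

The second assumption is the Markov property of a bi-directed graph (Richardson, 2003). One may prefer explicit hidden causes. Call $\epsilon$ *edge-generated* if each $\epsilon_i$ is a function of a private variable and of one variable for each edge at $i$, with all these variables independent. Such errors are Markov. All our results hold under either reading, because we prove identification for Markov errors and build counterexamples with edge-generated ones.

Fix the loading matrix $\Lambda$, with rows $\lambda_i\in\mathbb R^k$. We say that *order $r$ is identified* if any two models with these loadings and the same law of $X$ have the same cumulants of $T$ of order $r$. The *latent law is identified* if they always have the same law of $T$.

Let $W_A$ be the span of $\{\lambda_i:i\in A\}$. A homogeneous polynomial (a *form*) $f$ on $\mathbb R^k$ is *invisible* if, for every split $(A,B)$,

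$$f(u+v)=f(u)+f(v)\qquad\text{for all }u\in W_A,\ v\in W_B. \tag{2}$$

Write $K_Y(s)=\log E\,e^{s\cdot Y}$.

**Lemma 1** *Order $r\ge2$ is identified if and only if there is no non-zero invisible form of degree $r$. Given such a form $f$, there are two models with edge-generated errors and the same law of $X$, whose latents $T,T'$ satisfy $K_{T'}-K_T=f$, and in which $T$ has independent coordinates. The latent law is identified if and only if every order is.*

Proofs are in the appendix. Adding a small multiple of each of these two models to an independent third model gives another indistinguishable pair. Hence, when identification fails, it fails arbitrarily close to every model.

### 2.1 Case 1

Suppose that each measure has one parent. A *transversal* of a set $S$ of latents consists of one measure of each member of $S$.

**Theorem 2** *If every measure has one parent and a non-zero loading, then the latent law is identified if and only if*

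- *(a) every latent has two non-adjacent measures, and*
- *(b) every set of at least two latents has a disconnected transversal.*

*If identification fails, it fails at some order at most $\max(2,k)$. Deciding whether (a) and (b) hold is NP-complete.*

This tells us when results for pairs of latents can be combined. Suppose each latent has a fixed triple of mutually non-adjacent measures, and any two triples are joined by at most one edge, as in Silva's Case 1. Every measure then has a non-neighbour in each other triple, so (b) holds and the whole law is identified. If instead each pair of latents is measured by its own six measures, with all edges present between different sets of six, then (b) fails for every triple of latents.

The bound on the order is sharp. For $k\ge3$, take a separate pure submodel for each set of $k-1$ latents, with three measures per latent and all edges present between submodels. Every order below $k$ is identified, and order $k$ is not.

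### 2.2 Case 2

Now allow several parents per measure. Order 2 is identified exactly when a symmetric matrix $Q$ is determined by the numbers $\lambda_i^\top Q\lambda_j$ over distinct non-adjacent $i,j$. This is a rank condition. The next lemma follows from the second-derivative method of Bonhomme and Robin (2010) and Ben-Moshe (2018).

**Lemma 3** *Suppose order 2 is identified. If $H$ has no edges, or is a disjoint union of cliques, then the latent law is identified. For any $H$, it is identified among models whose errors are linear combinations of independent variables, each entering only the errors of one clique.*

So the failures studied here require the hidden causes behind the bi-directed edges to act non-linearly. The measurement equations (1) remain linear throughout.

### 2.3 Both cases together

**Theorem 4** *From any polynomial $D\in\mathbb Z[n_1,\dots,n_d]$, $d\ge2$, one can compute a measurement graph $G_D$ such that:*

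- *(i) any $d$ latents have a pure submodel with three measures each; among models with non-zero loadings and non-singular $\mathrm{Cov}(T)$, the covariance of $X$ determines $\Lambda$ and $\mathrm{Cov}(T)$ up to the scale and sign of the latents;*
- *(ii) if $D$ has no zero in positive integers, then the latent law is identified for Lebesgue-almost every $\Lambda$;*
- *(iii) if $D(n_1,\dots,n_d)=0$ for positive integers $n_a$, then for every $\Lambda$ order $1+n_1+\dots+n_d$ is not identified, and some model with independent latents has the same observed law as a model with dependent latents.*

By (i), these graphs meet Silva's requirement on the latent covariance, and it makes no difference whether the loadings are known in advance. Dummy variables can make $d$ as large as we like.

The construction divides the latents into types, and $n_a$ counts how many arguments of a cumulant have type $a$. The measures impose linear equations on the cumulants with given counts $n$. We arrange that

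$$\text{number of unknowns}-\text{number of equations}=1-D(n)^2,$$

and we prove that the equations generically determine the unknowns whenever there are enough of them. Encoding Diophantine problems in exponents or graded dimensions is an old idea (Denef and Lipshitz, 1984; Anick, 1985). Here the encoding must be done by the graph alone, since the loadings cannot be chosen.

Call a graph *identifying* if the latent law is identified for almost every $\Lambda$.

**Corollary 5**

- *(a) The set of identifying graphs is $\Pi^0_1$-complete. In particular, it is neither decidable nor recursively enumerable.*
- *(b) No computable function of the size of a non-identifying graph bounds the first order that fails for generic loadings.*
- *(c) It is undecidable whether an identifying graph remains identifying after a given impure measure is discarded.*

## 3 CONCLUSION

When the target is the latent covariance and the loadings are known, a rank computation decides whether a selection of impure measures is adequate. When the target is the latent distribution, each of Silva's two cases has a complete criterion, but their combination has none. By Corollary 5(a), every computable list of sound, checkable criteria, even an infinite one, misses some identifying graph.

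Our graphs are large, and almost all pairs of their measures are adjacent. We do not know whether the problem stays undecidable when $H$ has bounded degree, or when every measure has at most two parents.

## APPENDIX: PROOFS

We use multi-index notation, with $s^\alpha=\prod s_i^{\alpha_i}$ and $\alpha!=\prod\alpha_i!$. The *support* of a monomial is the set of its variables. Identities between generating functions hold near the origin.

We begin with an auxiliary lemma. It is classical that the exponential of a polynomial can be a ratio of characteristic functions (Gol'dberg, 1973). We need a version that respects a graph, and we obtain it with the familiar parity construction of dependent signs.

**Lemma A** *Let $p$ be a form of degree $r\ge2$ whose monomials all have connected support in a graph $H$. There are centred random vectors $\xi,\xi'$, with moment generating functions finite near the origin, such that $\xi$ has independent coordinates, $\xi'$ is edge-generated, and $K_{\xi'}-K_\xi=p$.*

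**Proof:** *Step 1: a density with slowly growing derivatives.* Let

$$\psi(x)=\frac1{2\pi}\int_{\mathbb R}\exp(-iwx-w^{2r})\,dw .$$

This function is real and even, with integral one. Differentiate $m$ times and move the contour to $\mathrm{Im}\,w=\pm2$, choosing the sign for which $|e^{-iwx}|=e^{-2|x|}$. On these lines $\mathrm{Re}(w^{2r})\ge|w|^{2r}/2-\text{const}$. Also $|w|^m\le(m!)^{1/r}\exp(|w|^r/r)$. Hence, for a constant $C_0$ independent of $m$,

$$|\psi^{(m)}(x)|\le C_0(m!)^{1/r}e^{-2|x|}.$$

Let $\ell(x)=\frac\delta2e^{-\delta|x|}$ with $0<\delta\le1$, and put $\rho=\ell*\psi$. The ratio $\ell(x-y)/\ell(x)$ lies between $e^{-\delta|y|}$ and $e^{\delta|y|}$. So, for small $\delta$,

$$|\rho(x)/\ell(x)-1|\le\int(e^{\delta|y|}-1)|\psi(y)|\,dy\le\tfrac12 .$$

Thus $\rho$ is an even probability density with exponential tails. The same ratio bound gives $|\rho^{(m)}|\le2C_0(m!)^{1/r}\ell$. Therefore, for some $C\ge1$,

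$$|\rho^{(m)}|\le C\,(m!)^{1/r}\rho\qquad\text{for all }m\ge 0. \tag{3}$$

If $\phi$ is the moment generating function of $\rho$, integration by parts gives $\int e^{sx}\rho^{(m)}(x)\,dx=(-s)^m\phi(s)$ for $|s|<\delta$.

*Step 2: one monomial.* Let $s^\alpha$ have degree $r$ and connected support $S$, with $|S|=b$. For $|\eta|\le1/(r(2C)^b)$, define

$$q(x)=\sum_{m\ge0}\frac{\eta^m}{m!}\prod_{i\in S}\rho^{(m\alpha_i)}(x_i).$$

We have

$$\prod_{i\in S}((m\alpha_i)!)^{1/r}\le((mr)!)^{1/r}\le r^m\,m!. \tag{4}$$

By (3) and (4), the term with index $m\ge1$ is at most $2^{-m}\prod\rho(x_i)$ in absolute value. So $q\ge0$, and we may integrate term by term. It follows that $q$ is a probability density with moment generating function

$$\exp\big((-1)^r\eta s^\alpha\big)\prod_{i\in S}\phi(s_i).$$

It is centred because $r\ge2$.

*Step 3: $q$ is edge-generated.* This is trivial if $b=1$. Otherwise choose numbers $c_{im}$, for $i\in S$ and $m\ge1$, with

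$$|c_{im}|\le\frac1{C((m\alpha_i)!)^{1/r}},\qquad\prod_{i\in S}c_{im}=\frac{2^{m(b-1)}\eta^m}{m!}.$$

This is possible by (4) and the bound on $\eta$.

Take a spanning tree of $S$. Independently, give each tree edge $e$ a uniform sign $\sigma_e$ and a label $m_e\ge1$ with $P(m_e=m)=2^{-m}$. If all tree edges at $i$ carry the same label $m$, vertex $i$ draws its value from

$$\rho+c_{im}\Big(\prod_{e\ni i}\sigma_e\Big)\rho^{(m\alpha_i)},$$

which is a density by (3). Otherwise it draws from $\rho$. The draws use private randomness.

Expand the product of these conditional densities and average over the signs. A term survives only if each tree edge has both or neither of its endpoints among the vertices that contribute a derivative. Since the tree is connected, that set of vertices is empty or all of $S$. In the second case all labels must agree, and they all equal $m$ with probability $2^{-m(b-1)}$. The joint density is therefore $q$.

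*Step 4: the general form.* Compare $q$ with $\prod\rho(x_i)$, setting the coordinates outside $S$ to zero in both vectors. Choosing the sign of $\eta$ and rescaling both vectors makes the difference of their cumulant generating functions any desired multiple of $s^\alpha$. Now add independent pairs, one for each monomial of $p$. Sums of independent edge-generated vectors are edge-generated. $\square$

**Lemma 1** *Order $r\ge2$ is identified if and only if there is no non-zero invisible form of degree $r$. Any such form equals $K_{T'}-K_T$ for two models with edge-generated errors and the same law of $X$, where $T$ has independent coordinates. The latent law is identified if and only if every order is.*

**Proof:** In any model, $K_X(s)=K_T(\Lambda^\top s)+K_\epsilon(s)$. If $(A,B)$ is a split and $s_A,s_B$ are supported on $A,B$, then $K_\epsilon(s_A+s_B)=K_\epsilon(s_A)+K_\epsilon(s_B)$.

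Take two models with the same law of $X$, and let $f$ be the Taylor term of degree $r$ of $K_{T'}-K_T$. Then $f(\Lambda^\top s)$ is the corresponding term of $K_\epsilon-K_{\epsilon'}$. It is additive over every split, so $f$ is invisible. If the only invisible form of degree $r$ is zero, order $r$ is therefore identified.

Conversely, let $f\neq0$ be invisible of degree $r$, and put $p(s)=f(\Lambda^\top s)$. A disconnected set of measures is the union of the two sides of a split. So by (2), every monomial of $p$ has connected support. Lemma A gives $\xi,\xi'$ with $K_{\xi'}-K_\xi=p$. Applied to the complete graph on the latents, it also gives $T,T'$ with $K_{T'}-K_T=f$. The models $(T,\xi')$ and $(T',\xi)$ have the same $K_X$.

Finally, a law whose moment generating function is finite near the origin is determined by its cumulants. $\square$

**Theorem 2** *With one parent per measure and non-zero loadings, the latent law is identified if and only if (a) every latent has two non-adjacent measures and (b) every set of at least two latents has a disconnected transversal. Any failure occurs by order $\max(2,k)$. The condition is NP-complete.*

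**Proof:** Here $W_A$ is the coordinate subspace of the parents of $A$. For non-zero $\beta,\gamma$, the coefficient of $u^\beta v^\gamma$ in $f(u+v)-f(u)-f(v)$ is a positive multiple of the coefficient of $f$ at $\beta+\gamma$.

Call an exponent $\alpha$ *exposed* if there are a split $(A,B)$ and a decomposition $\alpha=\beta+\gamma$, with $\beta\ne0$ supported on parents of $A$ and $\gamma\ne0$ supported on parents of $B$. Then $f$ is invisible exactly when its coefficients at exposed exponents vanish. By Lemma 1, the law is identified exactly when every exponent of degree at least two is exposed.

The exponent of $u_t^r$, $r\ge2$, is exposed exactly when $T_t$ has two non-adjacent measures. For $|S|\ge2$, the exponent of $\prod_{t\in S}u_t$ is exposed exactly when $S$ has a disconnected transversal. In that case every exponent with support $S$ is exposed. This proves the criterion and the bound on the order.

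*Membership in NP.* If (b) holds, divide a disconnected transversal of all the latents into a split. This divides the latents into two parts. Repeat within each part until only singletons remain. The resulting $k-1$ splits certify (b). Indeed, given $S$ with $|S|\ge2$, take the smallest part that contains $S$. The set $S$ meets both halves of this part, so restricting its transversal gives a disconnected transversal of $S$.

*Hardness.* Given a CNF formula, create a latent for each variable and each clause. A variable has two *value* measures, true and false. A clause has one *literal* measure for each of its literals. Every latent also has two *spare* measures. The non-adjacent pairs are exactly:

- two spares of variable latents;
- two spares of clause latents;
- a value and a literal that this value does not falsify.

The spares give (a). They also give (b) for sets containing only variables or only clauses. A satisfying assignment, with one true literal per clause, gives (b) for all other sets.

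Conversely, divide a disconnected transversal of all the latents into a split. It contains no spare, since otherwise it would consist only of variable spares or only of clause spares. Values are mutually adjacent, and so are literals. Hence the values form one side and the literals the other, and the chosen values satisfy every chosen literal. $\square$

**Lemma 3** *If order 2 is identified, then so is the latent law, provided that $H$ is a disjoint union of cliques, or that the errors are restricted to linear combinations of independent variables each entering only one clique.*

**Proof:** In both cases $K_\epsilon$ is a sum of functions that each depend on one clique. For distinct non-adjacent $i,j$, therefore,

$$\partial_i\partial_jK_X(s)=\lambda_i^\top\,\nabla^2K_T(\Lambda^\top s)\,\lambda_j .$$

For two models with the same law of $X$, the difference of the Hessians at $\Lambda^\top s$ defines an invisible quadratic form, and so it is zero. Moreover $\Lambda$ has rank $k$, since $\Lambda w=0$ makes $(w\cdot u)^2$ invisible. Thus $K_T-K_{T'}$ has zero Hessian near the origin. Its value and gradient at the origin are also zero. $\square$

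**Theorem 4** *From $D\in\mathbb Z[n_1,\dots,n_d]$, $d\ge2$, one can compute a graph $G_D$ such that: (i) any $d$ latents have a pure submodel with three measures each, and second moments determine non-zero loadings and a non-singular latent covariance up to scale and sign; (ii) if $D$ has no positive integer zero, the latent law is identified for almost every $\Lambda$; (iii) if $n$ is such a zero, then for every $\Lambda$ order $1+\sum n_a$ is not identified, and neither is independence of the latents.*

**Proof:** *Step 1: the graph.* A *shape* is a vector $p=(p_0,\dots,p_d)$ of positive integers with $p_0=1$. Put

$$M_p(n)=\prod_{a=1}^d\binom{n_a+p_a-1}{p_a-1}.$$

Given $p_a$ variables of each *type* $a=0,\dots,d$, this counts the monomials with degree $n_a$ in type $a$, for any fixed $n_0$.

The polynomials $(x+1)\cdots(x+m)=m!\binom{x+m}{m}$, $m\ge0$, are monic of degree $m$, so they span $\mathbb Z[x]$ over $\mathbb Z$. We can therefore compute two lists of shapes $(p^j)$ and $(q^l)$, with repetitions, such that

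$$\sum_jM_{p^j}(n)-\sum_lM_{q^l}(n)=1-D(n)^2. \tag{5}$$

Adding one shape to both lists makes them non-empty.

The latents form disjoint *blocks*. In every index below, $a\in\{0,\dots,d\}$ is the type.

- For each $j$, block $P_j$ has latents $(a,b)$, with $1\le b\le p^j_a$.
- For each $(j,l)$, blocks $Q_{jl}$ and $Q'_{jl}$ each have latents $(a,b,c)$, with $1\le b\le p^j_a$ and $1\le c\le q^l_a$.

Most measures belong to one of the following disjoint *groups*.

- *Pure groups.* For each type $a$, take three single-parent measures of every latent not of type $a$. All pairs in the group are non-adjacent.
- *Separators.* For each block, take one single-parent measure of every latent in the graph. The measures of that block form one side, and the rest form the other. Pairs on opposite sides are non-adjacent.
- *Stars.* These are listed in the table. Each star has exactly one measure of type 0, its *hub*, which forms one side. Its other measures, the *leaves*, form the other side. The hub is non-adjacent to each leaf.

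| Star | Measures | Parents of the measure |
|---|---|---|
| $S^1_{jl}$ | $(a,b,c)$, indexed as in $Q_{jl}$ | $(a,b)$ in $P_j$, and $(a,b,c)$ in both $Q_{jl}$ and $Q'_{jl}$ |
| $S^2_{jl}$ | $(a,b,c)$, indexed as in $Q_{jl}$ | $(a,b,c)$ in both $Q_{jl}$ and $Q'_{jl}$ |
| $S^3_l$ | $(a,c)$, with $1\le c\le q^l_a$ | $(a,b,c)$ in $Q_{jl}$, for all $j$ and $b$ |

Finally, each latent $t$ has a single-parent *reference* measure $R_t$, which is non-adjacent to every other child of $t$. Every pair of measures not declared non-adjacent is joined by a bi-directed edge. All parents of a measure have the same type, which we call the type of the measure.

*Step 2: proof of (i).* Any $d$ latents miss one of the $d+1$ types, so some pure group measures them all.

Scale each latent so that its reference has loading one, and write $\sigma$ for observed covariances. Let $Y,Y'$ be two measures of $t$ in one pure group. Then

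$$\mathrm{Var}(T_t)=\sigma_{R_tY}\,\sigma_{R_tY'}/\sigma_{YY'}.$$

Every single-parent measure $Z\ne R_t$ of $t$ has loading $\sigma_{R_tZ}/\mathrm{Var}(T_t)$. Any two latents share a pure group, so we obtain their covariance. For a measure $Z$ with several parents, the vector of covariances $\sigma_{ZR_t}$ over its parents $t$ equals their covariance matrix times the loadings of $Z$. That matrix is invertible, so these loadings are determined too.

*Step 3: reduction to a linear system.* Each $W_A$ is invariant under rescaling all coordinates of one type. Hence so is the linear space of invisible forms of a given degree. Call the vector of degrees in the $d+1$ types the *multidegree*. It follows that each part of an invisible form with a fixed multidegree is itself invisible.

Suppose the loadings are non-zero. Let $f\ne0$ be invisible, with multidegree $(n_0,n)=(n_0,n_1,\dots,n_d)$ and total degree at least two.

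The pure group for type $a$ contains a split for which $W_A=W_B$ is the subspace where the type-$a$ coordinates vanish. There (2) gives $f(2u)=2f(u)$, so $f$ is zero on that subspace. Since $f\neq0$, every $n_a$ is at least one.

The separators show that no monomial of $f$ involves two blocks. So

$$f=\sum_jg_j+\sum_{j,l}(h_{jl}+h'_{jl}), \tag{6}$$

where $g_j,h_{jl},h'_{jl}$ are forms of multidegree $(n_0,n)$ in the coordinates of $P_j,Q_{jl},Q'_{jl}$ respectively.

Each side of a star misses a type, so $f$ vanishes on the span of either side. Condition (2) for that star becomes the polynomial identity

$$f\Big(\sum_{i\in\text{star}}x_i\lambda_i\Big)=0. \tag{7}$$

Comparing coefficients in (7), for all stars, gives a homogeneous linear system in the coefficients of (6). Its entries are polynomials in $\Lambda$.

The stars $S^1_{jl}$ and $S^2_{jl}$ contribute exactly as many equations as $h_{jl}$ and $h'_{jl}$ have coefficients. The form $g_j$ has $M_{p^j}(n)$ coefficients, and $S^3_l$ contributes $M_{q^l}(n)$ equations. By (5), the number of unknowns minus the number of equations is $1-D(n)^2$.

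*Step 4: proof of (ii).* Fix a positive multidegree $(n_0,n)$ with $D(n)\ne0$. We exhibit loadings for which the system has only the zero solution.

Set all loadings in the stars $S^1$ and $S^3$ to one. In $S^2_{jl}$, give measure $(a,b,c)$ the loading $\mu_{jab}$ on its parent in $Q_{jl}$, and $\nu_{lac}$ on its parent in $Q'_{jl}$. Choose all the numbers $\mu_{jab}$ and $\nu_{lac}$ to be distinct primes.

For an exponent $\gamma=(\gamma_{abc})$, define its margins by $\alpha_{ab}=\sum_c\gamma_{abc}$ and $\beta_{ac}=\sum_b\gamma_{abc}$. Write $\mu_j^\alpha=\prod_{a,b}\mu_{jab}^{\alpha_{ab}}$ and $\nu_l^\beta=\prod_{a,c}\nu_{lac}^{\beta_{ac}}$. By unique factorization, these numbers are all distinct as $(j,\alpha)$ and $(l,\beta)$ vary.

For $S^1_{jl}$, identity (7) evaluates $g_j$ at the sums $\sum_cx_{abc}$, and evaluates $h_{jl}$ and $h'_{jl}$ at $x$. The coefficients of $x^\gamma$ for $S^1_{jl}$ and $S^2_{jl}$ give

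$$\frac{\alpha!}{\gamma!}\,g_{j,\alpha}+h_{jl,\gamma}+h'_{jl,\gamma}=0,\qquad \mu_j^\alpha\,h_{jl,\gamma}+\nu_l^\beta\,h'_{jl,\gamma}=0. \tag{8}$$

Hence

$$h_{jl,\gamma}=\frac{\alpha!}{\gamma!}\,\frac{\nu_l^\beta}{\mu_j^\alpha-\nu_l^\beta}\,g_{j,\alpha}. \tag{9}$$

For $S^3_l$, identity (7) says that $\sum_jh_{jl}$ vanishes after the substitution $x_{abc}=z_{ac}$. To find its coefficient of $z^\beta$, we sum (9) over $j$, over $\alpha$, and over all $\gamma$ with margins $\alpha,\beta$. For fixed margins, $\sum_\gamma\alpha!/\gamma!$ is the coefficient of $z^\beta$ in

$$\prod_{a,b}\Big(\sum_cz_{ac}\Big)^{\alpha_{ab}}=\prod_a\Big(\sum_cz_{ac}\Big)^{n_a}.$$

This coefficient is positive and does not depend on $j$ or $\alpha$. Dividing by it and by $\nu_l^\beta$, we obtain

$$\sum_{j,\alpha}\frac{g_{j,\alpha}}{\mu_j^\alpha-\nu_l^\beta}=0\qquad\text{for every }(l,\beta). \tag{10}$$

The matrix of (10) is a Cauchy matrix. Let $m=\sum_jM_{p^j}(n)$ be its number of columns. By (5) and $D(n)\neq0$, it has at least $m$ rows. The rational function $\sum_{j,\alpha}g_{j,\alpha}/(\mu_j^\alpha-y)$ of $y$ has a numerator of degree less than $m$ and at least $m$ distinct zeros, so it vanishes identically. The $\mu_j^\alpha$ are distinct, so every $g_{j,\alpha}$ is zero. By (8) and (9), $f=0$.

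Some maximal minor of the system is therefore a non-zero polynomial in $\Lambda$, and the system has only the zero solution outside a null set of loadings. If $D$ has no positive integer zero, this applies to each of the countably many multidegrees. Step 3 and Lemma 1 give (ii).

*Step 5: proof of (iii).* Let $D(n)=0$, take $n_0=1$, and let $\Lambda$ be arbitrary. The system has one more unknown than it has equations. So some $f\ne0$ of the form (6) satisfies (7) for every star. We check (2) for an arbitrary split $(A,B)$.

If $A\cup B$ misses a type, then $f$ vanishes on $W_A+W_B$ and (2) holds. Assume that all types occur.

Suppose first that $A\cup B$ contains no reference. Then it lies in one group, which cannot be a pure group. So $A$ and $B$ lie on opposite sides of a separator or a star, and (2) follows from (6) or (7).

Otherwise we may suppose that $R_t\in A$. Then $B$ consists of non-reference children of $t$. All measures in $B$, and hence all references in $A$, have the type of $t$. Let $A^\circ$ be $A$ without its references. There are at least three types, so $A^\circ$ contains measures of at least two types. The sets $A^\circ$ and $B$ lie in one group and together contain every type, so this group is not pure. Two possibilities remain.

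- *The group is a separator.* Then $B$ is its single measure of $t$, and $R_t$ is the only reference in $A$. No parent of $A^\circ$ lies in the block of $t$. So on $W_A+W_B$, all coordinates of that block other than $t$ are zero, and its term in (6) vanishes. The other terms do not involve coordinate $t$. Thus $f(u+v)=f(u)$ and $f(v)=0$.
- *The group is a star.* Then $A^\circ$ consists of leaves, $B$ is the hub, and the references in $A$ have type 0. Write $u=w+z$, where $w\in W_{A^\circ}$ and $z$ is supported on type 0. Since $n_0=1$, the form $f$ is linear in the type-0 coordinates, so $f(w+z+v)=f(w+z)+f(w+v)$. The last term is zero by (7), and $f(v)=0$.

So $f$ is invisible, of degree $1+\sum_{a\ge1}n_a$. In the two models given by Lemma 1, $T$ has independent coordinates. Every monomial of $f$ involves several latents, so $T'$ has a non-zero mixed cumulant and its coordinates are dependent. $\square$

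**Corollary 5** *(a) The set of identifying graphs is $\Pi^0_1$-complete. (b) The first generically unidentified order has no computable bound. (c) It is undecidable whether a given impure measure can be discarded from an identifying graph.*

**Proof:** For each $r$, the invisible forms of degree $r$ are the kernel of a computable matrix whose entries are integer polynomials in $\Lambda$. By computing its minors, we can decide whether order $r$ is identified for almost every $\Lambda$ or for no $\Lambda$. A graph is identifying exactly when the first alternative holds for every $r$. This is a $\Pi^0_1$ condition.

By the Davis–Putnam–Robinson–Matiyasevich theorem, every recursively enumerable set is Diophantine (Davis, 1973). Hence the set of integer polynomials with no zero in positive integers is $\Pi^0_1$-complete. Theorem 4 reduces this set to the identifying graphs, which proves (a). A computable bound in (b) would let us decide the problem by checking finitely many orders.

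For (c), add to $G_D$ a measure $V$ whose parents are all the latents of type 0. Add also a set $F$ containing one new single-parent measure of every latent. Make $V$ non-adjacent to the members of $F$, and make every other pair involving a new measure adjacent.

For non-zero loadings, Step 3 still applies. An invisible form of fixed multidegree and degree at least two can be written as $f=\sum_bz_b^{n_0}f_b$. Here $z_b$ is the type-0 coordinate of block $b$, and $f_b$ is a form of positive degree in the other coordinates of that block. The split $(F,\{V\})$ gives $f(u+s\lambda_V)=f(u)$ for all $u$ and $s$. Differentiating in $s$ gives

$$\sum_bn_0\,\lambda_{V,b}\,z_b^{n_0-1}f_b=0.$$

Different blocks contribute different monomials, so $f=0$. The enlarged graph is therefore always identifying.

Once $V$ is discarded, the members of $F$ belong to no split, and the splits are exactly those of $G_D$. The remaining graph is identifying if and only if $D$ has no zero in positive integers. $\square$
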